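# Correlation peaks of the Ablowitz–Ladik lattice: diffusive broadening and the $t^{-3/4}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the defocusing Ablowitz–Ladik lattice on $\mathbb Z$ in a Generalized Gibbs ensemble, for every $\beta>0$ and every trigonometric polynomial potential. We study space-time correlations of conserved densities, averaged over smooth spatial windows. On the ballistic scale they converge to the prediction of generalized hydrodynamics. Away from the critical values of the effective velocity, the resulting $1/t$ law holds down to windows of size $t^{1/2+\varepsilon}$. At the critical values, which include the extreme velocities, we obtain the scaling limit on windows of size $t^{1/2}$. A non-degenerate critical point with non-zero amplitude produces a peak of averaged height $t^{-3/4}$, whose profile is given by a parabolic cylinder function. In particular, in every such ensemble the maximum of the autocorrelation of $\log(1-|\alpha_j|^2)$ is at least $ct^{-3/4}$ for large $t$. The proof rests on an exact formula obtained by inserting one eigenvalue into the Lax matrix. The insertion rate is the equilibrium density of the Circular $\beta$-ensemble at high temperature, multiplied by $\beta$.

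## 1 Introduction

The defocusing Ablowitz–Ladik (AL) lattice [1] is an integrable discretization of the cubic Schrödinger equation. After a global phase rotation, which does not affect the correlations studied here, it reads
$$\dot\alpha_j=i\rho_j^2(\alpha_{j+1}+\alpha_{j-1}),\qquad \rho_j=\sqrt{1-|\alpha_j|^2},\qquad j\in\mathbb Z,\tag{1.1}$$
with $\alpha_j$ in the unit disc $\mathbb D$. The vector field is Lipschitz in $\ell^\infty$ and $\partial_t\log\rho_j$ is bounded, so (1.1) defines a global flow on $\mathbb D^{\mathbb Z}$. It has finite speed of propagation: two solutions that agree initially on $[j-\ell,j+\ell]$ differ at site $j$ by at most $2(C|t|)^\ell/\ell!$.

**Integrability.** Let
$$\Xi_j=\begin{pmatrix}\bar\alpha_j&\rho_j\\ \rho_j&-\alpha_j\end{pmatrix}$$
act on the sites $j,j+1$. The Lax matrix [21, 22] is the unitary CMV matrix $\mathcal E=(\bigoplus_k\Xi_{2k})(\bigoplus_k\Xi_{2k+1})$. For a continuous function $g$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, identified with the unit circle, set
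$$q_g(j)=g(\mathcal E)_{jj},\qquad r_j=-\log\rho_j^2 .$$
For a function $a$ of $\alpha$, we write $a_j(t)$ for its translate by $j$ sites, evaluated at time $t$. A unit shift transposes $\mathcal E$, so $q_g(j)$ is the translate of $q_g=q_g(0)$. We call *charge* any function
$$a=\lambda r+q_P,\qquad \lambda\in\mathbb R,\quad P\text{ a real trigonometric polynomial}.\tag{1.2}$$
These are the densities of the standard local conserved quantities. For example, $q_{\cos}(j+1)=-\operatorname{Re}(\alpha_{j+1}\bar\alpha_j)$, and
$$\dot r_j=q_{2\sin}(j)-q_{2\sin}(j+1).\tag{1.3}$$

**Generalized Gibbs ensemble.** Fix $\beta>0$ and a real trigonometric polynomial $V$. Let $\mathbb P$ be the local limit, as $N\to\infty$, of the $N$-periodic ensembles
$$\frac1{Z_N}\prod_{j=1}^N(1-|\alpha_j|^2)^{\beta-1}e^{-q_V(j)}\,d^2\alpha_j .\tag{1.4}$$
These are the ensembles of Grava and Mazzuca [13] and Spohn [23]. Our $V$ is twice the potential of [13], where the Lax matrix is doubled. The measures (1.4) are invariant under the periodic flow, so $\mathbb P$ is invariant under (1.1) by finite speed of propagation.

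**Correlation functions.** Our subject is
$$S_{ab}(j,t)=\operatorname{Cov}\big(a_j(t),b_0(0)\big)$$
for charges $a,b$. Grava and Mazzuca motivate their computation of the density of states by the simulations of Mendl and Spohn [20]. These show two peaks moving in opposite directions, with ballistic broadening and a decay exponent close to one. In [13] this is described as the behaviour expected of nonlinear integrable systems, and is set beside the Airy scaling proved for the fastest peaks of harmonic chains [12].

Generalized hydrodynamics predicts the limit of $S_{ab}$ on the scale $j\sim t$ [7]. For the AL lattice its ingredients were computed by Spohn [23]. For hard rods the correlations are explicit [17]. For the Toda lattice, Aggarwal [2, 3] identified quasi-particles with localized eigenvectors of the Lax matrix. Aggarwal and Nicoletti [4] then proved the ballistic limit of the Toda correlations and a central limit theorem for quasi-particles, in the product thermal state at small density. They treat inhomogeneous data in [5].

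On the scale $t^{1/2}$, the diffusion constant of a quasi-particle was predicted in [6, 11], and diffusive broadening of fronts in [11]. Lopez-Piqueres, Ware, Gopalakrishnan and Vasseur [18] obtained a front of height $t^{-3/4}$ for operator spreading in integrable quantum chains, from a heuristic quasi-particle argument and numerics.

We prove that the AL lattice has such fronts, and we compute their shape. The ensemble need not be a product measure, and no parameter is assumed small.

## 2 Statement of the results

Let $\mathsf T$ be the integral operator on $\mathbb T$ with kernel $T(\theta,\vartheta)=2\log|e^{i\theta}-e^{i\vartheta}|$. The equilibrium density $\mu_{HT}$ of the Circular $\beta$-ensemble at high temperature is the unique minimizer, among probability densities $\varrho$, of
$$\int V\varrho-\frac\beta2\int\varrho\,\mathsf T\varrho+\int\varrho\log\varrho .$$
It is continuous and positive [14]. Hence $n=\beta\mu_{HT}$ solves
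$$\log n=-V+\mathsf Tn+m,\qquad \int_{\mathbb T}n\,d\theta=\beta,\tag{2.1}$$
for a constant $m=m(\beta,V)$. The first main theorem of [13], extended to all continuous $V$ in [19], identifies the density of states $\mu$:
$$\mathbb E\,q_g=\int_{\mathbb T}g\,\mu\,d\theta,\qquad \mu=\partial_\beta n .\tag{2.2}$$

The *dressing* $g^{\rm dr}$ of a function $g$ is the solution of $g^{\rm dr}=g+\mathsf T(ng^{\rm dr})$. With $\nu=\mathbb E\,r$ and $a$ as in (1.2), define
$$\gamma=\nu\,1^{\rm dr},\qquad a^\sharp=(P-\mathbb Ea)^{\rm dr},\qquad v=-\frac{(q_{2\sin})^\sharp}{\gamma},\qquad G_\theta=\big(T(\theta,\cdot)-\gamma(\theta)\big)^{\rm dr},$$
$$\sigma^2(\theta)=\frac1{\gamma(\theta)^2}\int_{\mathbb T}|v(\vartheta)-v(\theta)|\,G_\theta(\vartheta)^2\,\mu(\vartheta)\,d\vartheta .$$

Section 3 shows that the dressing is well defined, that $\gamma$ and $\mu$ are positive, and that $\gamma,\mu,a^\sharp,v$ are real analytic. The *effective velocity* $v$ is not constant, because the dressing is injective. Also $\sigma>0$, because $G_\theta-T(\theta,\cdot)$ is bounded.

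**Theorem 2.1 (First main theorem).** *Let $\beta>0$, let $V$ be a real trigonometric polynomial, let $a,b$ be charges and let $f\in C_c^\infty(\mathbb R)$.*

*(a) On the ballistic scale,*
$$\lim_{t\to\infty}\sum_jf(j/t)\,S_{ab}(j,t)=\int_{\mathbb T}f(v)\,a^\sharp b^\sharp\mu\,d\theta .$$

*(b) If $v_0$ is not a critical value of $v$, and $t^{1/2+\varepsilon}\le L=o(t)$ for some $\varepsilon>0$, then*
$$\lim_{t\to\infty}\frac tL\sum_jf\Big(\frac{j-v_0t}{L}\Big)S_{ab}(j,t)=\Big(\int_{\mathbb R}f\Big)\sum_{\theta:\,v(\theta)=v_0}\frac{(a^\sharp b^\sharp\mu)(\theta)}{|v'(\theta)|}.$$

Since the spectrum is a circle, $v$ always has critical values, among them $\max v$ and $\min v$. There the scaling changes.

**Theorem 2.2 (Second main theorem).** *Let $\beta,V,a,b,f$ be as above, and let $v_0$ be a critical value of $v$. Let $k\ge2$ be the largest order of a zero of $v-v_0$. Let $\theta_1,\dots,\theta_p$ be the zeros of order $k$, and put $\varkappa_i=v^{(k)}(\theta_i)/k!$ and $\sigma_i=\sigma(\theta_i)$. Then*
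$$\lim_{t\to\infty}t^{\frac1{2k}}\sum_jf\Big(\frac{j-v_0t}{\sqrt t}\Big)S_{ab}(j,t)=\sum_{i=1}^p(a^\sharp b^\sharp\mu)(\theta_i)\int_{\mathbb R}f(x)\,\mathcal P_i(x)\,dx,\tag{2.3}$$
*where*
$$\mathcal P_i(x)=\frac1{\sqrt{2\pi}\,\sigma_i}\int_{\mathbb R}\exp\Big(-\frac{(x-\varkappa_iy^k)^2}{2\sigma_i^2}\Big)dy .$$
*Moreover, let $k_*$ be the largest $k$ over all critical values. Then the sum over $j$ in (2.3) is $O(t^{-1/(2k_*)})$, uniformly for $v_0$ in bounded subsets of $\mathbb R$.*

Suppose $v_0$ is attained at a single point $\theta_*$, which is a non-degenerate maximum. Then (2.3) says that, as a distribution in $x$,
$$t^{3/4}S_{ab}\big(\lfloor v_0t+x\sqrt t\rfloor,t\big)\longrightarrow\frac{a^\sharp b^\sharp\mu}{\sqrt{\sigma|v''|}}\;e^{-x^2/4\sigma^2}\,\mathsf D_{-1/2}(x/\sigma).\tag{2.4}$$
Here $\mathsf D_{-1/2}$ is the parabolic cylinder function, and the coefficients are evaluated at $\theta_*$. At a minimum, $x$ is replaced by $-x$ on the right.

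The amplitude may vanish for a particular charge. It never vanishes for $a=b=r$, because $r^\sharp=-\gamma$. Taking $f\ge0$ supported in $[-1,1]$ gives the following.

**Corollary 2.3.** *For every $\beta>0$, every real trigonometric polynomial $V$, and $v_0=\max v$ or $v_0=\min v$,*
$$\liminf_{t\to\infty}\;t^{3/4}\max_{|j-v_0t|\le\sqrt t}S_{rr}(j,t)>0 .$$
*In particular, the fastest peaks of $S_{rr}$ do not decay like $1/t$.*

**Remark 2.4.** For $V=0$ we have $\mu=1/2\pi$ and $\gamma=1/\beta$, and the dressing multiplies $e^{il\theta}$ by $|l|/(|l|+\beta)$ for $l\neq0$. Hence
$$v(\theta)=-\frac{2\beta}{1+\beta}\sin\theta,\qquad \sigma^2(\pm\tfrac\pi2)=\frac{2\beta^3}{1+\beta}\sum_{l\ge0}\frac1{(l+\beta)^2(l+1+\beta)^2}.$$
By continuity, for small $V$ of a given degree there are exactly two critical points, both non-degenerate, and (2.4) applies.

**Remark 2.5.** The observable discussed in [13] is $\operatorname{Re}(\alpha_{j+1}\bar\alpha_j)$, with $V=\eta\cos\theta$. Put $\epsilon=-\eta/(1+\beta)$. Up to $O(\eta^2)$, uniformly for bounded $\beta$, equation (2.1) gives
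$$2\pi\mu_{HT}=1+\epsilon\cos\theta,\qquad 1^{\rm dr}=1-\frac{\beta\epsilon\cos\theta}{1+\beta},\qquad (e^{i\theta})^{\rm dr}=\frac1{1+\beta}\Big(e^{i\theta}-\frac{\beta\epsilon\,e^{2i\theta}}{2(2+\beta)}\Big).$$
To the same accuracy, the two critical points satisfy
$$\cos\theta_*=\frac{\beta\epsilon}{(1+\beta)(2+\beta)},\qquad (q_{\cos})^\sharp(\theta_*)=\frac{\eta}{(1+\beta)^3(2+\beta)} .$$
So this observable has peaks of the form (2.4), with non-zero amplitude, for small $\eta\ne0$. This covers the Gibbs measure of [13], where $|\eta|=\beta$, when $\beta$ is small.

**Remark 2.6.** The limits above concern averages over windows. Corollary 2.3 bounds the maximum of $S_{rr}$ from below, but we do not prove a matching upper bound, or convergence, at individual sites.

Section 3 collects the equilibrium facts that we need. Section 4 derives an exact formula for the correlations and proves Theorem 2.1. Section 5 proves a central limit theorem and deduces Theorem 2.2. Two technical proofs are placed in the appendices.

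## 3 Equilibrium fluctuations and the Weyl solution

**Quasi-local functions.** Let $\Theta(d\alpha)=\frac\beta\pi(1-|\alpha|^2)^{\beta-1}d^2\alpha$. The interaction in (1.4) is bounded and has finite range $R_0$. The transfer operator therefore represents $\mathbb P$ as a stationary Markov chain of blocks, whose transition density is bounded above and below. We use two standard consequences.

- **(G1)** Given the other coordinates, $\alpha_j$ has a density between $c$ and $C$ with respect to $\Theta$. Coordinates at mutual distance greater than $R_0$ are independent given the remaining ones.
- **(G2)** Let $I$ be an interval. Given the coordinates at distance greater than $\ell$ from $I$, the law of $(\alpha_j)_{j\in I}$ has density $1+O(e^{-c\ell})$ with respect to its law under $\mathbb P$.

We call $a$ *quasi-local* if there are functions $a^{(\ell)}$ of $\alpha_{-\ell},\dots,\alpha_\ell$ such that $\|a\|_p\le C_p$ and $\|a-a^{(\ell)}\|_p\le C_pe^{-c_p\ell}$ for all $p<\infty$. For real quasi-local functions put
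$$\tilde a=a-\mathbb Ea,\qquad \langle a,b\rangle=\sum_j\operatorname{Cov}(a_j,b_0).$$
We call $a$ *null* if $\langle a,a\rangle=0$. Let $\mathcal H$ be the Hilbert space obtained by completion modulo null functions.

**Lemma 3.1.** *Let $a,b$ be quasi-local. Let $(f_j)$ be finitely supported, with $\hat f(\omega)=\sum_jf_je^{ij\omega}$. The constants below depend on $a,b$ only through $C_p,c_p$.*

*(a) $|\operatorname{Cov}(a_j,b_0)|\le Ce^{-c|j|}$.*

*(b) $\big\|\max_I|\sum_{j\in I}f_j\tilde a_j|\big\|_p\le C(p)\|f\|_{\ell^2}$ for $2\le p<\infty$, where $I$ runs over intervals.*

*(c) For all $t$, $|\sum_jf_j\operatorname{Cov}(a_j(t),b_0)|\le C\int_{-\pi}^\pi|\hat f|\,d\omega$. If $a$ or $b$ is null, $|\hat f|$ can be replaced by $|\omega\hat f|$.*

*(d) For finitely many $\psi_i\in C_c^\infty(\mathbb R)$ and quasi-local $a^i$, the sum $M^{-1/2}\sum_{i,j}\psi_i(j/M)\tilde a^i_j$ converges as $M\to\infty$, in law and in second moment, to a centred Gaussian of variance $\sum_{i,l}\langle a^i,a^l\rangle\int\psi_i\psi_l$.*

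*Proof.* Part (a) follows from (G2).

Let $\mathcal F_k=\sigma(\alpha_i:i\le k)$ and $\mathsf P_k=\mathbb E[\,\cdot\,|\mathcal F_k]-\mathbb E[\,\cdot\,|\mathcal F_{k-1}]$. Quasi-locality and (G2) give $\|\mathsf P_ka\|_p\le Ce^{-c|k|}$ and $\tilde a_j=\sum_k\mathsf P_{j+k}a_j$. For fixed $k$, the terms $\mathsf P_{j+k}a_j$ are martingale differences. The inequalities of Burkholder and Doob give (b).

By the same decomposition, in (d) we may replace $\tilde a_j$ by the stationary ergodic martingale differences $\sum_k\mathsf P_ja_{j-k}$, with an error $o(1)$ in $L^2$. The martingale central limit theorem and (a) give (d).

Finally, the sequences $(a_j(t))_j$ and $(b_j)_j$ are jointly stationary. Their spectral densities are smooth and independent of $t$. The spectral density of a null function is non-negative and vanishes at $0$, so it is $O(\omega^2)$. The cross-spectral density is bounded by the geometric mean of the two, which gives (c). ∎

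For $f_j=f((j-x_0)/L)$ with $f\in C_c^\infty(\mathbb R)$, the two bounds in (c) are $O(1)$ and $O(1/L)$.

**Static covariances.** The next lemma is a standard computation in generalized hydrodynamics; compare [7, 23].

**Lemma 3.2.** *The dressing is an isomorphism of $C(\mathbb T)$ and of $L^2(\mathbb T)$. The function $n$ and the dressings of trigonometric polynomials are real analytic, jointly in $\theta$, $\beta$ and the coefficients of $V$. Moreover,*
$$\mu=n\gamma,\qquad \gamma=\nu+\mathsf T\mu,\qquad \langle a,b\rangle=\int a^\sharp b^\sharp\mu\,d\theta\quad\text{for charges }a,b.\tag{3.1}$$

*Proof.* The operator $\mathsf T$ multiplies $e^{il\theta}$ by $-2\pi/|l|$ for $l\ne0$ and annihilates constants. It is compact and non-positive. Thus $\int ng\,(g-\mathsf T(ng))\ge\int ng^2$, and the Fredholm alternative gives the first claim. The same inequality gives $\int n1^{\rm dr}>0$.

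It follows that the linearization of (2.1) in $(\log n,m)\in C(\mathbb T)\times\mathbb R$ is invertible. Solutions of (2.1) are unique by strict convexity of the functional. The implicit function theorem gives analyticity in $\beta$ and $V$. Rotating $V$ and $P$ rotates $n$ and $P^{\rm dr}$, which gives analyticity in $\theta$.

Let $F=-\lim N^{-1}\log Z_N$. Denote by a prime the derivative at $\epsilon=0$ along $(\beta+\epsilon\lambda,V+\epsilon P)$. As for any one-dimensional finite-range Gibbs measure, $F'=\mathbb Ea$ and $F''=-\langle a,a\rangle$. From (2.1),
$$(\log n)'=(m'-P)^{\rm dr}.$$
Taking $P=0$ and using (2.2), we get $\mu=(\partial_\beta m)\,n1^{\rm dr}$. Taking $\lambda=0$, and using $\int n'=0$ and $\int ng^{\rm dr}=\int n1^{\rm dr}g$, we get $m'=\int P\mu=F'$.

So $F-m$ does not depend on $V$. At $V=0$ we have $F=\log(\beta/\pi)$ and $m=\log(\beta/2\pi)$, hence $F=m+\log2$. In particular $\partial_\beta m=\nu$, which proves the first two identities.

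For general $a$ we now have $(\log n)'=-a^\sharp$. Differentiating (2.1) twice gives
$$n''/n-(a^\sharp)^2=\mathsf Tn''+m''.$$
Integrate against $\mu$, and use $\mu/n-\mathsf T\mu=\nu$ and $\int n''=0$. This gives $-m''=\int(a^\sharp)^2\mu$, and polarization concludes the proof. ∎

Let $\mathcal Q$ be the closure of the charges in $\mathcal H$. By (3.1), $a\mapsto a^\sharp$ extends to an isometry of $\mathcal Q$ into $L^2(\mu)$. Choosing $\lambda$ so that $\mathbb Ea=0$ shows that its range contains every $P^{\rm dr}$, so it is onto. If $g$ is real analytic, its Fourier series shows that $q_g$ is quasi-local, lies in $\mathcal Q$, and satisfies $q_g^\sharp=(g-\int g\mu)^{\rm dr}$.

**The Weyl solution.** We use [22] for orthogonal polynomials on the unit circle. The monic and orthonormal polynomials are $\Phi_j$ and $\varphi_j$, and
$$\rho_j\varphi_{j+1}=z\varphi_j-\bar\alpha_j\varphi_j^*,\qquad \rho_j\varphi_{j+1}^*=\varphi_j^*-\alpha_jz\varphi_j .\tag{3.2}$$
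Unless an argument is displayed, they are evaluated at $z=e^{i\theta}$, where $|\varphi_j|=|\varphi_j^*|$. Put
$$\xi_j=\frac{\varphi_j}{\varphi_j^*},\qquad K_j=\sum_{i<j}|\varphi_i|^2,\qquad \kappa_j=\frac{K_j}{|\varphi_j|^2},$$
$$D_j=\log\frac{K_{j+1}}{K_j}=\log\Big(1+\frac1{\kappa_j}\Big),\qquad J_j=\frac{2\operatorname{Im}(\rho_{j-1}\varphi_j\bar\varphi_{j-1})}{K_j}=\frac{2\operatorname{Im}(z-\bar\alpha_{j-1}\bar\xi_{j-1})}{1+\kappa_{j-1}} .$$
Note that $D_j>0$ and $|J_j|\le4$.

For a two-sided sequence $\alpha$, a *Weyl solution* is a non-zero solution of (3.2) with $|\varphi_j|=|\varphi_j^*|$ that is square summable at $-\infty$. It is unique up to a factor, since the Wronskian of two solutions has constant modulus. From now on $\xi_j,\kappa_j,D_j,J_j$ refer to this solution when $\alpha$ is two-sided. A superscript $(\ell)$ refers to the solution started at site $-\ell$ from $\varphi=\varphi^*=1$.

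**Lemma 3.3.** *For each $\theta$, the Weyl solution exists almost surely. The quantities $\xi_0^{(\ell)}$ and $\log\kappa_0^{(\ell)}$ converge to $\xi_0$ and $\log\kappa_0$ almost surely, and exponentially fast in every $L^p$, $p<\infty$, uniformly in $\theta$. The functions $\xi,\log\kappa,D,J$ are quasi-local uniformly in $\theta$, and are continuous in $\theta$ in each such $L^p$.*

The proof is in Appendix A. We next identify $D=D^\theta$ as an element of $\mathcal Q$. For $|\zeta|<1$ write
$$\log\frac{\Phi_{j+1}^*(\zeta)}{\Phi_j^*(\zeta)}=\log\big(1-\alpha_j\zeta\xi_j(\zeta)\big)=-\sum_{l\ge1}\frac{\zeta^l}{l}\,\overline{e_l(j)} .\tag{3.3}$$
If the recursion starts at or before site $j-l$, then $e_l(j)$ is a fixed polynomial in $\alpha_{j-l},\dots,\alpha_j$ and their conjugates.

The polynomial $\Phi_j$ is the characteristic polynomial of the truncated CMV matrix. Hence $\sum_{i<j}e_l(i)$ is the trace of the $l$-th power of that matrix. The matrix is five-diagonal, so the sums of $e_l(j)-(\mathcal E^l)_{jj}$ over intervals are bounded. Therefore $e_l$ and $q_{e^{il\theta}}$ have the same mean and differ by a null function.

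**Lemma 3.4.** *For every $\theta$ we have $\mathbb ED^\theta=\gamma(\theta)>0$, $D^\theta\in\mathcal Q$ and $(D^\theta)^\sharp=G_\theta$.*

*Proof.* We have $D_j=d_j+\log\kappa_{j+1}-\log\kappa_j$, where
$$d_j=\log|\varphi_{j+1}/\varphi_j|^2=r_j+2\operatorname{Re}\log(1-\alpha_jz\xi_j).$$
So it suffices to consider $d^\theta$. By Lemmas 3.3 and 3.1(a), the map $\theta\mapsto d^\theta$ is continuous into $L^1(\mathbb P)$ and into $\mathcal H$. It is therefore the limit of its Fejér means in both spaces.

Applying (3.3) to $d^{(\ell)}$ and letting $\ell\to\infty$, we find that its Fourier coefficients are $r$ for $l=0$ and $-\bar e_l/l$ for $l\ge1$. Up to a null function of mean zero, the Fejér means are thus the charges $r+q_{T_N(\theta,\cdot)}$, where $T_N$ is the Fejér mean of $T$.

Since $T_N(\theta,\cdot)\to T(\theta,\cdot)$ in $L^2(\mathbb T)$, we get $\mathbb Ed^\theta=\nu+\mathsf T\mu(\theta)=\gamma(\theta)$ and $(d^\theta)^\sharp=G_\theta$. Positivity follows from $D>0$. ∎

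For real analytic $g$ define the quasi-local function
$$B_g=q_g-\int_{\mathbb T}n(\theta)g(\theta)D^\theta\,d\theta .$$
By Lemma 3.4 and (3.1),
$$\mathbb EB_g=0,\qquad B_g\in\mathcal Q,\qquad B_g^\sharp=\big(g-\mathsf T(ng)\big)^{\rm dr}=g .\tag{3.4}$$

## 4 Proof of Theorem 2.1

**Inserting an eigenvalue.** Let $\varsigma$ be a finite measure on the circle, and let primes refer to $\varsigma'=\varsigma+w\delta_z$ with $w>0$. Geronimus' formula [8], which is verified by checking orthogonality, states that
$$\Phi_j'(\zeta)=\Phi_j(\zeta)-\frac{w\,\Phi_j(z)}{1+wK_j}\sum_{i<j}\varphi_i(\zeta)\overline{\varphi_i(z)},\qquad \|\Phi'_j\|^2_{\varsigma'}=e^{Y_j}\|\Phi_j\|_\varsigma^2,$$
where
$$Y_j=\log\frac{1+wK_{j+1}}{1+wK_j}.$$
This is the analogue on the circle of the double commutation method [9]. Put $y_j=1-e^{-Y_j}$. The Christoffel–Darboux formula and (3.2) give
$$\bar\alpha_j'=(1-y_j)\bar\alpha_j+y_jz\xi_j,\tag{4.1}$$
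$$r'_{j-1}-r_{j-1}=Y_{j-1}-Y_j,\qquad \frac{\Phi_{j+1}'^{\,*}(\zeta)}{\Phi_{j+1}^*(\zeta)}=1-y_j\,\frac{(\overline{z\xi_j}-\alpha_j)\,\zeta\,\big(\zeta\xi_j(\zeta)-z\xi_j\big)}{(\zeta-z)\big(1-\alpha_j\zeta\xi_j(\zeta)\big)} .\tag{4.2}$$

For two-sided $\alpha$, normalize the Weyl solution by $K_0=1$. Set $H_j=\log K_j$, $w=e^{-u}$ and $s(x)=\log(1+e^x)$. Then
$$Y_j=s(H_{j+1}-u)-s(H_j-u),\tag{4.3}$$
and (4.1) defines a sequence $\alpha^{\theta,u}\in\mathbb D^{\mathbb Z}$. By Lemma 3.3 it is almost surely the coordinatewise limit of the corresponding half-line transforms. The inserted eigenvector is concentrated where $H_j\approx u$.

The following identity has the form of Mecke's formula for a Poisson process of intensity $n(\theta)\,d\theta\,du$. We prove it in Appendix B.

**Proposition 4.1.** *For $g\in C(\mathbb T)$ and $U\in L^1(\mathbb P)$,*
$$\mathbb E[U\,q_g]=\int_{\mathbb T}n g\;\mathbb E\int_{\mathbb R}U(\alpha^{\theta,u})\,\big[s'(H_1-u)-s'(H_0-u)\big]\,du\,d\theta .$$

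Insertion also commutes with the dynamics.

**Lemma 4.2.** *Fix $\theta$. Almost surely, $\alpha(t)$ has a Weyl solution for all $t$, and*
$$H_j(t):=H_j+\int_0^tJ_j(t')\,dt'\quad\text{satisfies}\quad H_{j+1}(t)-H_j(t)=D_j(t).$$
*The solution of (1.1) with initial datum $\alpha^{\theta,u}$ is given at time $t$ by (4.1) and (4.3), evaluated at $\alpha_j(t),\xi_j(t),H_j(t)$.*

*Proof.* We use the classical linearization of the half-line flow [10]. Let $\varsigma$ have Verblunsky coefficients $(\alpha_j)_{j\ge-\ell}$, and put $\varsigma_t=e^{2t\sin\vartheta}\varsigma(d\vartheta)$. Differentiating the orthogonality relations gives
$$\dot\Phi_j=i\rho_{j-1}^2(\bar\alpha_j\Phi_{j-1}^*-\Phi_{j-1}),\qquad \partial_t\log\|\Phi_j\|^2=-2\operatorname{Im}(\alpha_{j-1}\bar\alpha_j).$$
At $\zeta=0$ this shows that the coefficients of $\varsigma_t$ solve (1.1) for $j\ge-\ell$, with $\alpha_{-\ell-1}=-1$. Together with (3.2), it also shows that $e^{t\sin\theta}(\varphi_j,\varphi_j^*)$ solves a $2\times2$ linear system whose coefficients are polynomials in $\alpha_{j-1},\alpha_j,z$ and their conjugates.

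Let $k(\zeta)=\sum_{i<j}\varphi_i(\zeta)\overline{\varphi_i(z)}$. Differentiating the inverse Gram matrix gives $\dot K_j=-\int2\sin\vartheta\,|k|^2d\varsigma_t$. The reproducing property and (3.2) give $\int\zeta|k|^2d\varsigma_t=zK_j-\rho_{j-1}\varphi_j\bar\varphi_{j-1}$. Hence
$$\partial_t\log\big(e^{2t\sin\theta}K_j\big)=J_j .\tag{4.4}$$

Multiply the solution by a constant so that $K_0=1$ and $\varphi_0^*>0$ at $t=0$, and let $\ell\to\infty$. The coefficients converge to $\alpha(t)$ by finite speed of propagation, and the initial values converge by Lemma 3.3. By the linear system and (4.4), $e^{t\sin\theta}(\varphi_j,\varphi_j^*)$ and $e^{2t\sin\theta}K_j$ converge, locally uniformly in $t$.

The first limit solves (3.2) for $\alpha(t)$, and the increments in $j$ of the second limit are the corresponding squares $|\varphi_j|^2$. Since $|J_j|\le4$, the second limit lies between $e^{H_j-4|t|}$ and $e^{H_j+4|t|}$, so it tends to $0$ as $j\to-\infty$. Thus the first limit is the Weyl solution of $\alpha(t)$, and the second is $e^{H_j(t)}$.

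Finally, $(\varsigma+w\delta_z)_t=\varsigma_t+we^{2t\sin\theta}\delta_z$. The coefficients of this measure solve (1.1) and are given by (4.1). The last claim follows in the limit. ∎

**An exact formula.** Up to a null function, a charge can be written as
$$a_j=\lambda r_{j-1}+\operatorname{Re}\sum_lc_le_l(j),\tag{4.5}$$
with a finite sum. For such $a$, equations (3.3) and (4.2) give
$$a_j(\alpha^{\theta,u})-a_j(\alpha)=\Psi_j(Y_j)-\Psi_{j-1}(Y_{j-1}).\tag{4.6}$$
Here $\Psi_j(Y)$ equals $-\lambda Y$ plus a polynomial in $1-e^{-Y}$ without constant term. The coefficients of this polynomial are polynomials in $z$, $\xi_j$, finitely many $\alpha_{j-i}$, and their conjugates. Thus $\Psi_j(0)=0$, and $\Psi_j$ is Lipschitz on $[0,\infty)$ with a deterministic constant.

Put
$$\Pi_j=\Psi_j(D_j),\qquad A(\theta)=\mathbb E\,\Pi_0,\qquad h_j=H_j(t).$$
By Lemma 3.3, $\Pi$ is quasi-local uniformly in $\theta$, and $A$ is continuous.

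**Proposition 4.3.** *For $a$ as in (4.5), real analytic $g$, and all $j,t$,*
$$\operatorname{Cov}(a_j(t),B_g)=\int_{\mathbb T}ng\,(R_j-2R_{j-1}+R_{j-2})\,d\theta,$$
*where, with $\Psi_j$ and $D_j$ evaluated at time $t$,*
$$R_j=\mathbb E\int_{\mathbb R}\Psi_j\big(s(D_j-x)-s(-x)\big)\,s'(x+h_j)\,dx .$$

*Proof.* The weight in Proposition 4.1 equals $s'(u-H_0)-s'(u-H_1)$, and its integral over $u$ is $D_0$. With $U=a_j(t)$ we therefore have
$$\mathbb E[UB_g]=\int ng\;\mathbb E\int\big[U(\alpha^{\theta,u})-U(\alpha)\big]\big[s'(u-H_0)-s'(u-H_1)\big]du\,d\theta .$$
By Lemma 4.2, the first bracket is (4.6) at time $t$. The substitution $u=H_j(t)+x$ and translation invariance show that $\mathbb E\int\Psi_j(Y_j)\,s'(u-H_i)\,du=R_{j-i}$. Expanding the product gives the claim. ∎

**Asymptotics of the exact formula.** Put $\bar v(\theta)=-\mathbb EJ^\theta/\gamma(\theta)$. This function is continuous, and
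$$\bar h_j:=\mathbb Eh_j=\gamma\,(j-\bar vt).$$
Fix $f\in C_c^\infty(\mathbb R)$ and $C_0>0$. Let
$$M\ge2,\qquad 0\le t\le M,\qquad \sqrt M\le L\le M,\qquad |x_0|\le C_0M,$$
and set
$$f_j=f\Big(\frac{j-x_0}L\Big),\qquad \Delta f_j=f_j-2f_{j+1}+f_{j+2},\qquad \Omega_j=\Big(1+\frac{|j-\bar vt|}{\sqrt M}\Big)^{-2}.$$
Let $W=\{j:|j-x_0|\le C_fL\}$, with $C_f\ge1$ chosen so that $W$ contains the support of $\Delta f$.

**Proposition 4.4.** *For $a$ as in (4.5) and real analytic $g$, uniformly in these parameters,*
$$\sum_jf_j\operatorname{Cov}(a_j(t),B_g)=\int ngA\sum_j\Delta f_j\,\mathbb E(h_j)_+\,d\theta+O\Big(\frac{\log M}L+\frac{M^{1/4}}{L^2}\sum_{j\in W}\int\Omega_j\,d\theta\Big).\tag{4.7}$$
*Moreover, for $j\in W$ and all $\theta$,*
$$0\le\mathbb E(h_j)_+-(\bar h_j)_+\le C\sqrt M\,\Omega_j .\tag{4.8}$$

*Proof.* All bounds below are uniform in $\theta$, and $\Pi_j$ is evaluated at time $t$.

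*Step 1.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_i=\chi(i/\Lambda M)$, where $\Lambda$ is a constant with $\Lambda M>|j|$ for $j\in W$. Lemma 4.2 and summation by parts give
$$h_j=\sum_{i\ge0}\chi_iD_i(0)-\sum_{i\ge j}\chi_iD_i(t)+\int_0^t\sum_i(\chi_{i-1}-\chi_i)J_i(t')\,dt' .\tag{4.9}$$
We deduce
$$\|h_j-\bar h_j\|_p\le C(p)\sqrt M,\qquad |\operatorname{Cov}(\Pi_j,h_j)|\le C\log M .\tag{4.10}$$
The first bound follows from Lemma 3.1(b) and invariance of $\mathbb P$. For the second, consider the three terms of (4.9).

- The coefficients of the first have Fourier transform $O(\min(M,|\omega|^{-1}))$. It contributes $O(\log M)$ by Lemma 3.1(c).
- The second contributes $O(1)$ by Lemma 3.1(a).
- The third contributes $O(t/M)$ by Lemma 3.1(c).

*Step 2.* Write
$$\Psi_j\big(s(D_j-x)-s(-x)\big)=\Pi_j\mathbf 1_{x<0}+E_j(x).$$
The Lipschitz property and the identity $s(x)-s(-x)=x$ give $|E_j(x)|\le Cs(D_j-|x|)$. Hence $\int(1+|x|)^2|E_j|\,dx\le C(1+D_j)^4$, and
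$$R_j=\mathbb E[\Pi_js(h_j)]+\mathbb E\int E_j(x)\,s'(x+h_j)\,dx .$$
Distinguishing whether or not $|x|+|h_j-\bar h_j|\le|\bar h_j|/2$, we find
$$|s'(x+h_j)-\mathbf 1_{\bar h_j>0}|\le C\min\Big\{1,\frac{(1+|x|+|h_j-\bar h_j|)^2}{\bar h_j^{\,2}}\Big\}.$$
The same bound with $x=0$ holds for $|s(h_j)-(h_j)_+|$. By (4.10) and Hölder's inequality,
$$R_j=\mathbb E[\Pi_j(h_j)_+]+\mathbf 1_{\bar h_j>0}\,\mathbb E\!\int E_j\,dx+O(\Omega_j)=\mathbb E[\Pi_j(h_j)_+]+O(1).$$

*Step 3.* Write $(h_j)_+=h_j\mathbf 1_{\bar h_j>0}+N_j$. Thus $N_j=(h_j)_+$ if $\bar h_j\le0$, and $N_j=(h_j)_-$ otherwise. We have
$$0\le N_j\le|h_j-\bar h_j|\,\mathbf 1\{|h_j-\bar h_j|\ge|\bar h_j|\}.$$
So (4.10) gives $\|N_j\|_2\le C\sqrt M\,\Omega_j$, which proves (4.8). By Step 2 and (4.10),
$$R_j=A\,\mathbb E(h_j)_++\mathbb E[\tilde\Pi_jN_j]+O(\log M).$$
By Proposition 4.3, the left side of (4.7) equals $\int ng\sum_j\Delta f_jR_j\,d\theta$. Since $\sum_j|\Delta f_j|\le C/L$, the term $O(\log M)$ gives the first error in (4.7).

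It remains to bound $\sum_j\Delta f_j\,\mathbb E[\tilde\Pi_jN_j]$. Divide $W$ into intervals of length comparable to $\sqrt M$, and split the one containing $\bar vt$ at that point. Since $h_j$ increases with $j$, the sequence $N_j$ is monotone on each resulting interval $I$, with its maximum at a deterministic endpoint. Abel summation gives
$$\Big|\sum_{j\in I}\Delta f_j\,\tilde\Pi_jN_j\Big|\le\max_{j\in I}N_j\cdot\max_{I'\subset I}\Big|\sum_{j\in I'}\Delta f_j\,\tilde\Pi_j\Big|,$$
where $I'$ runs over subintervals. By Lemma 3.1(b), the expectation of the right side is at most $C\sqrt M\max_I\Omega_j\cdot M^{1/4}L^{-2}$. Over $\sqrt M$ sites, $\Omega_j$ changes by a bounded factor. Summing over $I$ therefore gives the second error in (4.7). ∎

We will also use that
$$\sum_j\Delta f_j\,(j-y)_+=f\Big(\frac{y-x_0}L\Big)+O(1/L),\tag{4.11}$$
because the left side is the linear interpolation of $(f_j)$ at $y+1$. In particular, it vanishes unless $|y-x_0|\le CL$.

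*Proof of Theorem 2.1.* Take $L=M$, $x_0=0$ and $t=\tau M$, with $\tau\in[0,1]$ fixed. Since $\sum_j\Omega_j\le C\sqrt M$, formulas (4.7), (4.8) and (4.11) give
$$\lim_{M\to\infty}\sum_jf(j/M)\operatorname{Cov}(a_j(\tau M),B_g)=\int f(\tau\bar v)\,Ag\,\mu\,d\theta .\tag{4.12}$$
For $\tau=0$ and $f(0)=1$, the left side is $\langle a,B_g\rangle=\int a^\sharp g\mu$ by (3.4). As $g$ is arbitrary, $A=a^\sharp$.

Given charges $a,b$, replace $a$ by its form (4.5), and $b$ by $B_g$ with $g=b^\sharp$. Both differences are null, so by Lemma 3.1(c) the replacement costs $O(1/L)$. Consequently (4.7) and (4.12) hold for $S_{ab}$, with $Ag=a^\sharp b^\sharp$.

We next show $\bar v=v$. By (1.3),
$$\sum_jf(j/M)\big[r_j(M)-r_j(0)\big]=\int_0^1\sum_jM\Big[f\Big(\frac jM\Big)-f\Big(\frac{j-1}M\Big)\Big](q_{2\sin})_j(\tau M)\,d\tau .$$
Take the covariance with $b$, and choose $f(x)=x$ on $|x|\le1+\max|\bar v|$. Lemma 3.1(c) lets us replace the difference quotient by $f'(j/M)$ and pass to the limit under the integral. By (4.12),
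$$\int\bar v\,r^\sharp b^\sharp\mu=\int(q_{2\sin})^\sharp b^\sharp\mu$$
for every charge $b$. Since $r^\sharp=-\gamma$, we get $\bar v=v$. Part (a) is now (4.12) with $\tau=1$.

For (b), take $M=t$ and $x_0=v_0t$. Since $v_0$ is not critical, $|\{\theta:|v(\theta)-y|\le\delta\}|\le C\delta$ for all $\delta>0$ and all $y$ near $v_0$. Hence $\int\Omega_j\,d\theta\le C/\sqrt t$ for $j\in W$. Formulas (4.7), (4.8) and (4.11) give
$$\sum_jf_jS_{ab}(j,t)=\int f\Big(\frac{t(v-v_0)}L\Big)a^\sharp b^\sharp\mu\,d\theta+O\Big(\frac{\log t}L\Big).$$
Multiply by $t/L$ and change variables near each solution of $v(\theta)=v_0$. The error $t\log t/L^2$ tends to zero. ∎

## 5 Proof of Theorem 2.2

On windows of size $\sqrt t$, the fluctuations of $h_j$ contribute to (4.7) at leading order. Theorem 2.1(a) determines them.

**Proposition 5.1.** *Let $\theta_t\to\theta$ and $j_t/t\to v_0$ as $t\to\infty$, and let $h_{j_t}$ be computed at $\theta_t$. Then $(h_{j_t}-\bar h_{j_t})/\sqrt t$ converges in law to a centred Gaussian of variance $\int|v-v_0|\,G_\theta^2\,\mu\,d\vartheta$.*

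*Proof.* Put
$$X_{t'}(\psi,a)=t^{-1/2}\sum_j\psi(j/t)\,\tilde a_j(t'),\qquad \mathcal K=L^2(\mathbb R\times\mathbb T,\,dx\,\mu\,d\vartheta).$$
Finite sums $\sum_i\psi_i\otimes(a^i)^\sharp$, with $\psi_i\in C_c^\infty$ and charges $a^i$, are dense in $\mathcal K$. For random variables $Z_t$ and $\Gamma\in\mathcal K$, write $Z_t\sim\Gamma$ if for every $\delta>0$ there is such a sum with
$$\Big\|\Gamma-\sum_i\psi_i\otimes(a^i)^\sharp\Big\|_{\mathcal K}\le\delta,\qquad \limsup_{t\to\infty}\Big\|Z_t-\sum_iX_0(\psi_i,a^i)\Big\|_2\le\delta .$$
This relation is linear, and it is stable under simultaneous approximation of $Z_t$ and $\Gamma$. By Lemma 3.1(d) and (3.1), it implies that $Z_t$ converges in law to a centred Gaussian of variance $\|\Gamma\|_{\mathcal K}^2$.

Let $a,b$ be charges and $\psi,\psi_1\in C_c^\infty$. Then
$$\mathbb E[X_t(\psi,a)X_0(\psi_1,b)]=\sum_jf_t(j/t)S_{ab}(j,t),\qquad f_t(y)=\frac1t\sum_i\psi\Big(y+\frac it\Big)\psi_1\Big(\frac it\Big).$$
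The functions $f_t$ converge in $C_c^\infty$ to $\int\psi(y+x)\psi_1(x)\,dx$. By Lemma 3.1(c) and Theorem 2.1(a), the covariance tends to $\iint\psi(x+v)\psi_1(x)\,a^\sharp b^\sharp\mu\,dx\,d\vartheta$. By invariance of $\mathbb P$,
$$\|X_t(\psi,a)\|_2^2\to\langle a,a\rangle\int\psi^2=\|\psi(x+v)a^\sharp\|_{\mathcal K}^2 .$$
Expanding $\|X_t(\psi,a)-\sum_iX_0(\psi_i,a^i)\|_2^2$, we conclude that
$$X_0(\psi,a)\sim\psi(x)\,a^\sharp(\vartheta),\qquad X_t(\psi,a)\sim\psi(x+v(\vartheta))\,a^\sharp(\vartheta).\tag{5.1}$$

By Lemmas 3.1(a), 3.3 and 3.4, for every charge $a$,
$$\|X_{t'}(\psi,D^{\theta_t}-a)\|_2\to\|\psi\|_{L^2}\|G_\theta-a^\sharp\|_{L^2(\mu)} .$$
So (5.1) holds with $D^{\theta_t}$ and $G_\theta$ in place of $a$ and $a^\sharp$. By Lemma 3.1(b), it extends to test functions multiplied by the indicator of a half-line whose endpoint converges.

Now centre (4.9), with $M=t$, and divide by $\sqrt t$. By Lemma 3.1(b), the third term has $L^2$ norm at most $C\Lambda^{-1/2}$. The first two terms together are related by $\sim$ to
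$$G_\theta(\vartheta)\Big[\mathbf 1_{x\ge0}\,\chi\Big(\frac x\Lambda\Big)-\mathbf 1_{x+v(\vartheta)\ge v_0}\,\chi\Big(\frac{x+v(\vartheta)}\Lambda\Big)\Big].$$
As $\Lambda\to\infty$, this converges in $\mathcal K$ to $G_\theta(\vartheta)[\mathbf 1_{x\ge0}-\mathbf 1_{x\ge v_0-v(\vartheta)}]$. The squared norm of the limit is the stated variance. ∎

*Proof of Theorem 2.2.* Use (4.7) with $M=t$, $L=\sqrt t$ and $x_0=v_0t$. For $j\in W$ we have $\Omega_j\le C\Omega(\theta)$, where
$$\Omega(\theta)=\big(1+\sqrt t\,|v(\theta)-v_0|\big)^{-2}.$$
With $I_t(\theta)=\sum_j\Delta f_j\,\mathbb E(h_j)_+$ we obtain
$$\sum_jf_jS_{ab}(j,t)=\int n\,a^\sharp b^\sharp I_t\,d\theta+O\Big(\frac{\log t}{\sqrt t}+t^{-1/4}\int\Omega\,d\theta\Big).\tag{5.2}$$
By (4.8) and (4.11), $|I_t|\le C\Omega$. These bounds are uniform for bounded $v_0$.

At each point, some derivative of $v$ of order between $1$ and $k_*$ is non-zero. Hence $|\{|v-v_0|\le\delta\}|\le C\delta^{1/k_*}$ uniformly in $v_0$, and $\int\Omega\le Ct^{-1/(2k_*)}$. This proves the last assertion of the theorem.

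Now fix a critical value $v_0$. A small neighbourhood of a zero of $v-v_0$ of order $k'$ contributes $O(t^{-1/(2k')})$ to $\int\Omega$. The complement of these neighbourhoods contributes $O(1/t)$. Since $k\ge2$, the error in (5.2) is $o(t^{-1/(2k)})$, and only $\theta_1,\dots,\theta_p$ contribute to the limit.

Near $\theta_i$ put $\theta=\theta_i+yt^{-1/(2k)}$. Then $\Omega\le C(1+|y|^k)^{-2}$, and $\sqrt t\,(v(\theta)-v_0)\to\varkappa_iy^k$ for fixed $y$. For $j=\lfloor v_0t+x\sqrt t\rfloor$, Proposition 5.1 gives
$$h_j/\sqrt t\;\Longrightarrow\;\gamma(\theta_i)\big(x-\varkappa_iy^k+\sigma_i\mathcal N\big),$$
where $\mathcal N$ is a standard Gaussian. By (4.10) these variables are bounded in $L^2$, uniformly for bounded $x$. So the expectations of their positive parts converge, boundedly in $x$. Since $\Delta f_j=t^{-1}f''(x)+O(t^{-3/2})$,
$$I_t(\theta)\to\gamma(\theta_i)\int f''(x)\,\mathbb E\big(x-\varkappa_iy^k+\sigma_i\mathcal N\big)_+dx=\gamma(\theta_i)\,\mathbb Ef\big(\varkappa_iy^k+\sigma_i\mathcal N\big).$$
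Dominated convergence in $y$ and the identity $n\gamma=\mu$ give (2.3). ∎

## Appendix A. Proof of Lemma 3.3

We use a contraction argument in the spirit of Kunz and Souillard [16]. It relies only on (G1).

By (3.2), $\xi_{j+1}=m_{\alpha_j}(\xi_j)$, where $m_\alpha(\xi)=(z\xi-\bar\alpha)/(1-\alpha z\xi)$. The operators
$$(\mathsf U_\alpha\psi)(\xi)=\frac{\sqrt{1-|\alpha|^2}}{|1-\alpha z\xi|}\,\psi(m_\alpha(\xi))$$
are unitary on $L^2$ of the circle, since the prefactor is $|m_\alpha'(\xi)|^{1/2}$. For $i<j$,
$$\pi_{ij}:=|\varphi_i/\varphi_j|=(\mathsf U_{\alpha_i}\cdots\mathsf U_{\alpha_{j-1}}1)(\xi_i).$$

If $\alpha$ has law $\Theta$, then so does $\zeta=\alpha z\xi$, and $m_\alpha(\xi)=z\xi\,e^{-2i\arg(1-\zeta)}$. Thus $\bar{\mathsf U}=\int\mathsf U_\alpha\,\Theta(d\alpha)$ is convolution with a positive measure. In polar coordinates centred at $\zeta=1$, this measure has density proportional to $\cos^{2\beta}\arg(1-\zeta)$. So $\bar{\mathsf U}$ is bounded from $L^2$ to $L^\infty$. Its norm on $L^2$ is its total mass, which satisfies
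$$\int\frac{\sqrt{1-|\zeta|^2}}{|1-\zeta|}\,\Theta(d\zeta)<\Big(\int\frac{1-|\zeta|^2}{|1-\zeta|^2}\,\Theta(d\zeta)\Big)^{1/2}=1 .$$

Condition on all coordinates except those in $[i,j)$ whose index lies in $i+(R_0+1)\mathbb Z$. By (G1) the latter are independent. Each of them contributes an averaged operator of norm at most $1-c+c\|\bar{\mathsf U}\|<1$, and the one at site $i$ is dominated by $C\bar{\mathsf U}$. The remaining factors are unitary. Therefore
$$\mathbb E\,\pi_{ij}\le Ce^{-c(j-i)},\tag{A.1}$$
uniformly in $\theta$, whenever $\xi_i$ depends only on coordinates to the left of $i$.

For two solutions, the Wronskian identity gives $|\xi_j-\check\xi_j|=|\xi_i-\check\xi_i|\,\pi_{ij}\check\pi_{ij}$. By (A.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\big|\xi_j^{(\ell)}-\xi_j^{(\ell')}\big|^{1/2}\le Ce^{-c(j+\ell)},\qquad \ell'>\ell .$$
So $\xi_j^{(\ell)}$ converges almost surely, and exponentially fast in every $L^p$. The limit defines a solution of (3.2) that satisfies (A.1). This solution is square summable at $-\infty$, so it is the Weyl solution.

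For the Weyl solution and for its approximations, $\kappa_0=\sum_{i<0}\pi_{i0}^2$. Hence $\kappa_0\ge\rho_{-1}^2/4$ and $\mathbb E\kappa_0^{1/2}\le C$. Thus $\log\kappa_0$ and $\log\kappa_0^{(\ell)}$ are bounded in every $L^p$.

By Markov's inequality there is $\delta>0$ such that, outside an event of probability $Ce^{-c\ell}$:

- $|\xi_i^{(\ell)}-\xi_i|\le e^{-2\delta\ell}$ and $\rho_i^2\ge e^{-\delta\ell}$ for $-\ell/2\le i<0$;
- $\sum_{i<-\ell/2}\pi_{i0}^2\le e^{-2\delta\ell}$ for both solutions.

Since $|1-\alpha_iz\xi|\ge\rho_i^2/2$, the two values of $\pi_{i0}$ then have ratio $1+O(\ell e^{-\delta\ell})$ for $i\ge-\ell/2$. Hence $|\log\kappa_0^{(\ell)}-\log\kappa_0|\le C\ell e^{-\delta\ell}$ outside the exceptional event. The Borel–Cantelli lemma and Hölder's inequality give the stated convergence.

The approximations are continuous in $\theta$ and bounded in every $L^p$. They are therefore continuous in $L^p$, and so are their uniform limits. Finally, $D$ and $J$ are Lipschitz functions of $z,\alpha,\xi$ and $\log\kappa$. ∎

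## Appendix B. Proof of Proposition 4.1

It suffices to take $g$ a trigonometric polynomial and $U$ a continuous function of finitely many coordinates in $\overline{\mathbb D}$. Indeed, both sides are then continuous in $g$ for the supremum norm, and for $g\ge0$ the claim is an equality between two finite measures on $\mathbb D^{\mathbb Z}$.

**The open chain.** Probability measures $\varsigma=\sum_{k=1}^Nw_k\delta_{e^{i\theta_k}}$ with $N$ atoms correspond bijectively to coefficients $\alpha_0,\dots,\alpha_{N-2}\in\mathbb D$ and $|\alpha_{N-1}|=1$. By Killip and Nenciu [15, Section 4], for ordered $\theta_k$,
$$\prod_{j=0}^{N-2}\frac{d^2\alpha_j}{\rho_j^2}\;d\arg\alpha_{N-1}=2^{1-N}\,d\theta_1\cdots d\theta_N\,\frac{dw_1\cdots dw_{N-1}}{w_1\cdots w_N}=:\Lambda_N(d\varsigma).$$
Let
$$\mathbb P_N=\frac1{Z_N^{\rm o}}\,\|\Phi_{N-1}\|^{2\beta}\,e^{-\sum_kV(\theta_k)}\,\Lambda_N .$$
Since $\|\Phi_{N-1}\|^2=\prod_{j\le N-2}\rho_j^2$, this is the ensemble (1.4) with a bounded change of the interaction near the two ends. Property (G1) holds for the sites $0,\dots,N-2$, and (G2) holds away from the ends. The estimates of Appendix A therefore apply uniformly in $N$. Also $Z_N^{\rm o}/Z_{N+1}^{\rm o}\le C$, since adding one site changes the interaction by a bounded amount.

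**Removing one atom.** A measure with $N+1$ atoms, one of which is marked, can be written uniquely as
$$\varsigma'=\frac{\varsigma+w\delta_z}{1+w},$$
where $\varsigma$ has $N$ atoms. In the variables $\log(w_k/w_1)$, the weight factor of $\Lambda_N$ is Lebesgue measure. Hence $\Lambda_{N+1}$, summed over the marked atom, becomes $\frac12\Lambda_N(d\varsigma)\,d\theta\,dw/w$.

Let $\mathcal D$ be the Gram determinant of $1,\zeta,\dots,\zeta^{N-1}$ for $\varsigma$. For $\varsigma+w\delta_z$, the Gram determinants of orders $N$ and $N+1$ are $\mathcal D\,(1+wK_N)$ and $\mathcal D\,w|\Phi_N(z)|^2$. Taking their ratio gives
$$\frac{\|\Phi_N'\|^2_{\varsigma'}}{\|\Phi_{N-1}\|^2_\varsigma}=\frac1{1+w}\cdot\frac{wK_N}{1+wK_N}\cdot Q_N,\qquad Q_N=\frac{|1-\alpha_{N-1}z\xi_{N-1}|^2}{1+\kappa_{N-1}}\le4 .$$

Let $j=\lfloor N/2\rfloor$, and let $U_j$ be the translate of $U$. For the primed system, $q_g(j)=\int g|\varphi_j'|^2d\varsigma'$. The rank-one formula for the inverse Gram matrix gives $\varsigma'(\{z\})K_j'=wK_j/(1+wK_j)$. So the marked atom contributes $g(\theta)\,\mathsf k(u)$ to $q_g(j)$, where $u=-\log(wK_j)$ and
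$$\mathsf k(u)=\frac{wK_{j+1}}{1+wK_{j+1}}-\frac{wK_j}{1+wK_j}=s'(D_j-u)-s'(-u).$$
We have obtained the exact identity
$$\mathbb E_{N+1}[U_j\,q_g(j)]=\frac{Z_N^{\rm o}}{2Z_{N+1}^{\rm o}}\int ge^{-V}\,\mathbb E_N\Big[Q_N^\beta\int U_j(\alpha')\,\mathsf k(u)\Big(\frac1{1+w}\cdot\frac{wK_N}{1+wK_N}\Big)^\beta du\Big]d\theta,\tag{B.1}$$
with $\alpha'$ given by (4.1).

**The limit $N\to\infty$.** By (G2), the left side of (B.1) tends to $\mathbb E[Uq_g]$.

By (A.1), $K_j\ge\pi_{0,j-1}^{-2}$ and $K_N/K_j\ge\pi_{j,N-1}^{-2}/\kappa_j$ tend to infinity in probability, uniformly in $\theta$. So the last factor in (B.1), which lies in $[0,1]$, tends to $1$ in probability, uniformly for bounded $u$. The weight $\mathsf k$ has mass $D_j$, which is bounded in $L^2$, and it decays exponentially outside $[0,D_j]$. We may therefore replace that factor by $1$, with an error $o(1)$.

The integral $\mathcal I=\int U_j(\alpha')\,\mathsf k(u)\,du$ is a continuous function of $\theta$ and of finitely many $\alpha_i,\xi_i,D_i$ with $i$ near $j$. It is bounded by $CD_j$. By Appendix A, $\mathcal I$ and $Q_N^\beta$ are approximated in $L^2$ by functions of the coordinates within distance $\ell$ of $j$ and of $N$, respectively. The errors tend to zero as $\ell\to\infty$, uniformly in $\theta$ and in large $N$. Then (G2) gives, uniformly in $\theta$,
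$$\mathbb E_N[Q_N^\beta\,\mathcal I]=\mathbb E_N[Q_N^\beta]\;\mathcal I_U(\theta)+o(1),$$
where
$$\mathcal I_U(\theta)=\mathbb E\int U(\alpha^{\theta,u})\big[s'(H_1-u)-s'(H_0-u)\big]du .$$

The functions
$$n_N(\theta)=\frac{Z_N^{\rm o}}{2Z_{N+1}^{\rm o}}\,e^{-V(\theta)}\,\mathbb E_N[Q_N^\beta]$$
are uniformly bounded and do not depend on $U$ or $g$. If $n_\infty$ is a weak-$*$ limit point, then
$$\mathbb E[Uq_g]=\int n_\infty\,g\,\mathcal I_U\,d\theta .$$
For $U=1$ we have $\mathcal I_U=\mathbb ED^\theta=\gamma$. Thus $n_\infty\gamma=\mu$ by (2.2), and $n_\infty=n$ by (3.1). ∎

## References

1. M. J. Ablowitz, J. F. Ladik, *Nonlinear differential-difference equations*, J. Math. Phys. 16 (1975).
2. A. Aggarwal, *Asymptotic scattering relation for the Toda lattice*, arXiv:2503.08018.
3. A. Aggarwal, *Effective velocities in the Toda lattice*, Comm. Pure Appl. Math. 79 (2026).
4. A. Aggarwal, M. Nicoletti, *Fluctuations for the Toda lattice*, arXiv:2604.14346.
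5. A. Aggarwal, M. Nicoletti, *Hydrodynamic limit of the Toda lattice*, arXiv:2611.23805.
6. J. De Nardis, D. Bernard, B. Doyon, *Hydrodynamic diffusion in integrable systems*, Phys. Rev. Lett. 121 (2018).
7. B. Doyon, H. Spohn, *Drude weight for the Lieb–Liniger Bose gas*, SciPost Phys. 3 (2017).
8. Ya. L. Geronimus, *Orthogonal Polynomials*, Consultants Bureau, 1961.
9. F. Gesztesy, G. Teschl, *Commutation methods for Jacobi operators*, J. Differential Equations 128 (1996).
10. L. Golinskii, *Schur flows and orthogonal polynomials on the unit circle*, Sb. Math. 197 (2006).
11. S. Gopalakrishnan, D. A. Huse, V. Khemani, R. Vasseur, *Hydrodynamics of operator spreading and quasiparticle diffusion in interacting integrable systems*, arXiv:1809.02126.
12. T. Grava, T. Kriecherbauer, G. Mazzuca, K. T.-R. McLaughlin, *Correlation functions for a chain of short range oscillators*, J. Stat. Phys. 183 (2021).
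13. T. Grava, G. Mazzuca, *Generalized Gibbs ensemble of the Ablowitz–Ladik lattice, Circular β-ensemble and double confluent Heun equation*, Comm. Math. Phys. 399 (2023), arXiv:2107.02303.
14. A. Hardy, G. Lambert, *CLT for Circular beta-ensembles at high temperature*, J. Funct. Anal. 280 (2021).
15. R. Killip, I. Nenciu, *Matrix models for circular ensembles*, Int. Math. Res. Not. (2004).
16. H. Kunz, B. Souillard, *Sur le spectre des opérateurs aux différences finies aléatoires*, Comm. Math. Phys. 78 (1980).
17. J. L. Lebowitz, J. K. Percus, J. Sykes, *Time evolution of the total distribution function of a one-dimensional system of hard rods*, Phys. Rev. 171 (1968).
18. J. Lopez-Piqueres, B. Ware, S. Gopalakrishnan, R. Vasseur, *Operator front broadening in chaotic and integrable quantum chains*, arXiv:2103.13414.
19. G. Mazzuca, R. Memin, *Large deviations for Ablowitz–Ladik lattice, and the Schur flow*, Electron. J. Probab. 28 (2023), arXiv:2201.03429.
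20. C. B. Mendl, H. Spohn, *Low temperature dynamics of the one-dimensional discrete nonlinear Schrödinger equation*, J. Stat. Mech. (2015).
21. I. Nenciu, *Lax pairs for the Ablowitz–Ladik system via orthogonal polynomials on the unit circle*, Int. Math. Res. Not. (2005).
22. B. Simon, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2, Amer. Math. Soc., 2005.
23. H. Spohn, *Hydrodynamic equations for the Ablowitz–Ladik discretization of the nonlinear Schrödinger equation*, J. Math. Phys. 63 (2022), arXiv:2107.04866.
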